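# A short proof of the asymptotic risk formula for $l_1$-penalized robust estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2020) found the almost sure limit of the empirical distribution, and hence of the mean square error, of $l_1$-penalized robust estimators under a Gaussian design with $n/p\to\delta$. His proof follows a message passing algorithm until it converges to the estimator. We give a short proof that evaluates Gordon's comparison process at four explicit vectors. Two are read off from the fixed-point equations, and they determine the optimal cost and the direction of the error. The other two are obtained by swapping coordinates, and they determine the length of the error. No algorithm is analyzed and no auxiliary optimization problem is solved. The proof applies to every nonnegative convex loss and every nondegenerate noise distribution with finite variance for which the fixed-point equations have a solution. We also prove that they have exactly one solution for the least absolute deviation, Huber and least square losses when the noise has a density.

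*MSC2020 subject classifications.* Primary 62J05, 62J07; secondary 60G15.

*Key words and phrases.* Gaussian comparison, mean square error, penalized, rearrangement, robust.

## 1. Introduction

### 1.1. Motivation

Suppose that a signal $\beta_0\in\mathbb R^p$ is observed through
$$y=X\beta_0+\varepsilon,\tag{1.1}$$
where $X$ is an $n\times p$ Gaussian matrix and $\varepsilon$ is noise. When the signal is sparse and the noise has heavy tails, it is natural to combine an $l_1$ penalty with the least absolute deviation (LAD) loss or Huber's loss. The main theorem of Huang [8, Theorem 2.1] describes the resulting estimator as $n/p\to\delta$. Its coordinates are distributed like soft-thresholded observations of the signal in Gaussian noise, with the noise level and threshold given by scalar fixed-point equations. The phase transition results of [8] are derived from this theorem.

The difficulty is that neither the loss nor the penalty is strongly convex. For LAD the cost is piecewise linear, so it is not clear why a vector of nearly optimal cost should resemble the minimizer. In this paper we resolve the difficulty by using the permutation invariance of the loss in place of curvature. This leads to a short and complete proof of Huang's theorem.

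### 1.2. Related work

The proof in [8] adapts the LASSO analysis of Bayati and Montanari [1] to the generalized approximate message passing (GAMP) algorithm. It needs state evolution, convergence of the state evolution recursion, and convergence of the iterates to the estimator, with additional lemmas for losses that are not strongly convex.

The other established route, and the one closest to ours, starts from Gordon's inequality [5, 6]. Stojnic [16] used convex duality to obtain a matching bound, an idea formalized in [18] as the convex Gaussian min-max theorem. Thrampoulidis, Abbasi and Hassibi [17] used it to find the limit in probability of the mean square error (MSE) for general convex losses and penalties. They reduce Gordon's auxiliary problem to a min-max problem in four scalar variables, whose minimizer must then be shown to be unique. For Lipschitz losses, Bellec and Koriyama [2] proved existence and uniqueness through a convex program in Hilbert space.

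For the LASSO, Miolane and Montanari [14] obtained the whole empirical distribution by showing that a vector with the wrong distribution has a strictly larger cost; see also [4, 13]. We follow this plan. Koriyama et al. [10] treat losses with a Lipschitz derivative, and use ridge smoothing when strong convexity fails. Malik and Hassibi [12] relate the stationarity conditions of the auxiliary problem to the GAMP fixed point. Our first two test vectors have the form that is familiar from these works. Section 2.5 describes what we add.

## 2. Asymptotic behavior of the $l_1$-penalized robust estimator

### 2.1. The estimator

Let $\rho:\mathbb R\to[0,\infty)$ be convex and let $\lambda>0$. Write $\hat\beta$ for any minimizer of the coercive function
$$C(\beta)=\sum_{i=1}^n\rho(y_i-x_i^T\beta)+\lambda\|\beta\|_1,\tag{2.1}$$
where the $x_i^T$ are the rows of $X$. We consider a sequence of problems indexed by $p$, under the assumptions of [8].

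**Assumption 1.** $n/p\to\delta\in(0,\infty)$.

**Assumption 2.** The empirical law of the coordinates of $\beta_0$ converges weakly, together with its second moment, to the law of a square integrable variable $B$.

**Assumption 3.** The same holds for $\varepsilon$, with a square integrable limit $W$.

**Assumption 4.** The $X_{ij}$ are independent $N(0,1/n)$ variables.

We regard $\beta_0$ and $\varepsilon$ as deterministic. Random vectors that are independent of $X$ and satisfy the assumptions almost surely are covered by conditioning. Throughout, $Z\sim N(0,1)$ is independent of $B$ and $W$, and scalar functions act on vectors coordinatewise.

### 2.2. Fixed-point equations

For $\theta,a>0$, put
$$\eta(x,\theta)=\operatorname{sign}(x)(|x|-\theta)_+,\qquad \hat u(x,a)=\operatorname*{argmin}_{r}\Big\{\rho(r)+\frac{(r-x)^2}{2a}\Big\},$$
and $G_0(x,a)=x-\hat u(x,a)$. Both $\hat u$ and $G_0$ are nondecreasing and $1$-Lipschitz in $x$, and $G_0(x,a)/a\in\partial\rho(\hat u(x,a))$.

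A *fixed point* is a tuple $(\sigma,\tau,\theta,a,\pi)$ of positive numbers such that
$$\pi^2\tau^2=E\,G_0(W+\sigma Z,a)^2,\qquad \pi=E\,\partial_1G_0(W+\sigma Z,a),\tag{2.2}$$
$$\delta\sigma^2=E\{\eta(B+\tau Z,\theta)-B\}^2,\qquad \delta\pi=P(|B+\tau Z|>\theta),\tag{2.3}$$
$$\lambda=\theta\pi/a.\tag{2.4}$$
These are equations (2.17)–(2.20) and the calibration (2.30) of [8], where $G=G_0/\pi$, $\tau_\star=\tau$ and $\alpha(\lambda)=\theta/\tau$. Eliminating $\sigma$ and $a$ gives equation (2.28) there.

**Proposition 2.1.** *Suppose that $0$ is the only minimizer of $\rho$, that $E\rho(W)<\infty$, and that $W$ has a density. Then for all $\lambda,\delta>0$ there is exactly one fixed point.*

This covers the LAD, Huber and least square losses under the hypotheses of [8]. For Lipschitz losses the conclusion is known from [2]. Appendix B gives a direct proof.

### 2.3. Limiting distribution and risk

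Call $\psi:\mathbb R^2\to\mathbb R$ pseudo-Lipschitz if $|\psi(x)-\psi(x')|$ is at most a constant times $(1+\|x\|_2+\|x'\|_2)\|x-x'\|_2$.

**Theorem 2.1.** *Let Assumptions 1–4 hold, suppose that $W$ is not a constant, and let $(\sigma,\tau,\theta,a,\pi)$ be a fixed point. For each pseudo-Lipschitz $\psi$, almost surely and for every choice of minimizers,*
$$\lim_{p\to\infty}\frac1p\sum_{j=1}^p\psi(\hat\beta_j,\beta_{0,j})=\bar\psi:=E\,\psi\big(\eta(B+\tau Z,\theta),B\big).$$
*In particular, $\|\hat\beta-\beta_0\|_2^2/p\to\delta\sigma^2$ almost surely.*

This contains Theorem 2.1 of [8], which further assumes that $W$ has a density satisfying a positivity condition. It is the case $\beta=\hat\beta$ of the next statement, proved in Appendix A.

**Theorem 2.2.** *In the setting of Theorem 2.1, for each $\zeta>0$ there is $c>0$ such that, almost surely for all large $p$, every $\beta$ with $C(\beta)\le\min C+cn$ satisfies*
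$$\Big|\frac1p\sum_{j=1}^p\psi(\beta_j,\beta_{0,j})-\bar\psi\Big|<\zeta.$$

### 2.4. Gaussian comparison

On both $\mathbb R^n$ and $\mathbb R^p$ we use the normalization
$$\langle x,x'\rangle=x^Tx'/n,\qquad \|x\|=\langle x,x\rangle^{1/2}.$$
Let $\rho^*$ be the convex conjugate of $\rho$. For $h\in\mathbb R^p$ and $u\in\mathbb R^n$, set
$$R(h)=\frac\lambda n\|\beta_0+h\|_1,\qquad k(u)=\frac1n\sum_{i=1}^n\rho^*(u_i)-\langle\varepsilon,u\rangle,\qquad \mathcal U=\{u:k(u)<\infty\}.$$
Since $\rho\ge0$, we have $k(0)\le0$. Since $\rho^*\ge-\rho(0)$, the function $k$ is bounded below on bounded sets. With independent standard Gaussian vectors $g\in\mathbb R^p$ and $z\in\mathbb R^n$, define
$$\begin{aligned}L(h,u)&=R(h)-k(u)-\langle u,Xh\rangle,\\ A(h,u)&=R(h)-k(u)-\|u\|\langle g,h\rangle+\|h\|\langle z,u\rangle.\end{aligned}$$
The identity $\rho^{**}=\rho$ gives
$$C(\beta_0+h)/n=\sup_{u\in\mathcal U}L(h,u).\tag{2.5}$$

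**Lemma 2.1.** *Let $S\subset\mathbb R^p$ and $T\subset\mathcal U$ be nonempty deterministic sets on which $\|\cdot\|\le K$, with $K$ independent of $p$. Let $t\in\mathbb R$.*

(a) *If $\inf_S\sup_TA\ge t-o_P(1)$, then $\liminf_p\inf_S\sup_TL\ge t$ almost surely.*

(b) *If $\sup_T\inf_SA\le t+o_P(1)$, then $\limsup_p\sup_T\inf_SL\le t$ almost surely.*

This is Gordon's inequality combined with Gaussian concentration. Appendix C recalls the standard proof.

### 2.5. Technical novelties

To apply Lemma 2.1 it is enough to exhibit test vectors, so we never optimize $A$. The fixed point supplies a pair $(h^*,u^*)$, and two subgradient inequalities show that it is an approximate saddle point of $A$. One of them has a Cauchy–Schwarz remainder, which penalizes every $h$ that is not aligned with $h^*$.

It remains to penalize vectors $h$ of the wrong length. If $u$ is a permutation of the coordinates of $u^*$, then the terms $\sum_i\rho^*(u_i)$ and $\|u\|$ are unchanged, so
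$$A(h,u)-A(h,u^*)=\big\langle\varepsilon+\|h\|z,\;u-u^*\big\rangle.\tag{2.6}$$
The coordinates of $u^*$ are ordered like those of $\varepsilon+\sigma z$. When $\|h\|\ne\sigma$, they are out of order for $\varepsilon+\|h\|z$, and swapping inverted pairs increases $A$ by a constant. The swap is the usual step in the proof of the rearrangement inequality [7, Chapter X]. We have not seen it used for this purpose before.

Compared with [8], no iteration has to be analyzed. Compared with the route of [17, 2], there is no reduction to a scalar min-max problem, no convergence theory for that problem, and no proof of its strict convexity. Uniqueness of the fixed point becomes a consequence of the theorem.

## 3. Discussion

The proof treats the LAD, Huber and least square losses together, and it does not need sparsity of the estimator or bounds on singular values of submatrices of $X$. Its outside ingredients are textbook results: Gaussian interpolation and concentration, the minimax theorem and, for Proposition 2.1, Brouwer's theorem.

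Theorem 2.2 also applies to algorithms. Take $\psi(x,b)=(x-b)^2$ and apply the theorem to $\beta$, to $\hat\beta$ and to their midpoint. The parallelogram law gives $\|\beta-\hat\beta\|_2^2/p\le8\zeta$ whenever $C(\beta)\le\min C+cn$. Thus any method that attains the optimal cost up to $o(n)$ approaches the estimator in mean square. We have not revisited the convergence of the GAMP recursion itself, or the phase boundary computed in [8] from the fixed-point equations.

## Appendix A: Proof of Theorem 2.2

We write "w.h.p." for "with probability tending to one." Terms $o_P(1)$ are uniform over $h$ and $u$ in balls of any fixed radius.

**Step 1: An approximate saddle point.** Put $\kappa=\pi/a$, $\nu=\kappa\tau$ and $\varphi=G_0(\cdot,a)/a$, and define
$$h^*=\eta(\beta_0+\tau g,\theta)-\beta_0,\qquad u^*=\varphi(\varepsilon+\sigma z).$$
If $F$ is continuous with at most quadratic growth, then in probability
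$$\frac1n\sum_iF(\varepsilon_i,z_i)\to EF(W,Z),\qquad \frac1p\sum_jF(\beta_{0,j},g_j)\to EF(B,Z).\tag{A.1}$$
For bounded $F$ this follows from weak convergence and Chebyshev's inequality. The general case follows by truncation, because Assumptions 2 and 3 make the squared coordinates uniformly integrable.

By (A.1), equations (2.2)–(2.3) and Gaussian integration by parts,
$$\|h^*\|\to\sigma,\qquad\langle g,h^*\rangle\to a\nu,\qquad\|u^*\|\to\nu,\qquad\langle z,u^*\rangle\to\kappa\sigma\tag{A.2}$$
in probability. The function $\rho^*(\varphi(x))=\varphi(x)\hat u(x,a)-\rho(\hat u(x,a))$ is continuous and lies between $-\rho(0)$ and $\varphi(x)\hat u(x,a)$. So (A.1) applies to $k(u^*)$ as well as to $R(h^*)$, and $A(h^*,u^*)$ converges in probability to a constant $v$.

Soft thresholding gives $\tau g-h^*\in\theta\,\partial\|\cdot\|_1(\beta_0+h^*)$, and $\kappa\theta=\lambda$ by (2.4). Likewise $u^*\in\partial\rho(\varepsilon+\sigma z-au^*)$, that is, $\varepsilon+\sigma z-au^*\in\partial\rho^*(u^*)$. Hence
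$$R(h)-R(h^*)\ge\langle\nu g-\kappa h^*,h-h^*\rangle,\qquad k(u)-k(u^*)\ge\langle\sigma z-au^*,u-u^*\rangle.$$
On the other hand, (A.2) and $\|g\|+\|z\|=O_P(1)$ give
$$\begin{aligned}A(h,u^*)-v&=R(h)-R(h^*)-\nu\langle g,h-h^*\rangle+\kappa\|h^*\|(\|h\|-\|h^*\|)+o_P(1),\\ v-A(h^*,u)&=k(u)-k(u^*)-\sigma\langle z,u-u^*\rangle+a\|u^*\|(\|u\|-\|u^*\|)+o_P(1).\end{aligned}$$
Combining the last two displays, we obtain
$$A(h,u^*)\ge v+\kappa\big(\|h\|\|h^*\|-\langle h,h^*\rangle\big)-o_P(1),\tag{A.3}$$
$$A(h^*,u)\le v-a\big(\|u\|\|u^*\|-\langle u,u^*\rangle\big)+o_P(1).\tag{A.4}$$
Both expressions in parentheses are nonnegative by the Cauchy–Schwarz inequality.

**Step 2: Swapping coordinates.** Fix $t>0$ with $t\ne\sigma$. We construct a constant $c_t>0$ and a permutation $u^t$ of the coordinates of $u^*$ such that, w.h.p.,
$$A(h,u^t)\ge A(h,u^*)+c_t\quad\text{whenever }\ \|h\|\le t<\sigma\ \text{ or }\ \sigma<t\le\|h\|.\tag{A.5}$$

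Choose distinct points $w_1,w_2$ in the support of $W$, labeled so that $\Delta=(\sigma/t-1)(w_2-w_1)>0$. The function $\varphi$ is nondecreasing, and it is not constant because $\pi>0$. So there are $x_1,x_2$ with $0<x_1-x_2<\Delta$ and $\varphi(x_1)>\varphi(x_2)$. With $s_l=(x_l-w_l)/\sigma$,
$$\varphi(w_1+\sigma s_1)-\varphi(w_2+\sigma s_2)>0,\qquad (w_2+ts_2)-(w_1+ts_1)=\frac t\sigma(\Delta-x_1+x_2)>0.$$
By continuity, both differences stay above some $b>0$ when $(w_1,s_1)$ and $(w_2,s_2)$ range over small disjoint open neighborhoods $O_1$ and $O_2$. Each neighborhood has positive probability under the law of $(W,Z)$. By (A.1), there is $q>0$ such that w.h.p. each contains at least $qn$ of the points $(\varepsilon_i,z_i)$.

Form as many disjoint pairs $(i,j)$ as possible with $(\varepsilon_i,z_i)\in O_1$ and $(\varepsilon_j,z_j)\in O_2$. Obtain $u^t$ by exchanging $u_i^*$ and $u_j^*$ in each pair. By (2.6), $A(h,u^t)-A(h,u^*)=\ell(\|h\|)$, where
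$$\ell(s)=\frac1n\sum_{(i,j)}(u_i^*-u_j^*)\big\{(\varepsilon_j+sz_j)-(\varepsilon_i+sz_i)\big\}.$$
Monotonicity of $\varphi$ gives $\ell(\sigma)\le0$, while $\ell(t)\ge qb^2$ w.h.p. Since $\ell$ is affine, (A.5) holds with $c_t=qb^2$.

**Step 3: Vectors with the wrong distribution cost more than $v$.** Let
$$\mathcal H=\{h:\|h\|\le2\sigma\},\qquad\Psi(h)=\frac1p\sum_j\psi(\beta_{0,j}+h_j,\beta_{0,j}),$$
$$S=\{h\in\mathcal H:\ |\Psi(h)-\bar\psi|\ge\zeta\ \text{ or }\ \|h\|=2\sigma\}.$$
By the Cauchy–Schwarz inequality and Assumptions 1 and 2, $\Psi$ is $\Lambda$-Lipschitz on $\mathcal H$ for some $\Lambda>0$ independent of $p$. By (A.1), w.h.p. $h^*\in\mathcal H$ and $|\Psi(h^*)-\bar\psi|\le\zeta/3$. Put $d=\min\{\sigma/2,\zeta/(3\Lambda)\}$ and let $h\in S$.

If $|\|h\|-\sigma|<d$, then $|\Psi(h)-\Psi(h^*)|\ge2\zeta/3$, so $\|h-h^*\|\ge2d$. Therefore
$$2\big(\|h\|\|h^*\|-\langle h,h^*\rangle\big)=\|h-h^*\|^2-(\|h\|-\|h^*\|)^2\ge3d^2-o_P(1),$$
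and (A.3) gives $A(h,u^*)\ge v+\kappa d^2-o_P(1)$.

Otherwise, (A.3) and (A.5) give $A(h,u^t)\ge v+c_t-o_P(1)$ for one of the two values $t=\sigma\pm d$.

The three vectors $u^*,u^{\sigma-d},u^{\sigma+d}$ lie w.h.p. in $T=\{u\in\mathcal U:\|u\|\le2\nu\}$. Thus $\inf_S\sup_TA\ge v+3c-o_P(1)$, where $3c=\min\{\kappa d^2,c_{\sigma-d},c_{\sigma+d}\}$. Lemma 2.1(a) and (2.5) yield
$$\liminf_p\ \inf_{h\in S}C(\beta_0+h)/n\ge v+3c\quad\text{almost surely}.\tag{A.6}$$

**Step 4: The cost $v$ is attained.** Let $D(u)=\min_{h\in\mathcal H}L(h,u)$. The set $\mathcal H$ is compact and convex, and $\mathcal U$ is convex. The function $L$ is continuous and convex in $h$, and upper semicontinuous and concave in $u$. Under these conditions the minimax theorem [15] gives $\min_{\mathcal H}\sup_{\mathcal U}L=\sup_{\mathcal U}D$.

For each fixed $M>0$, inequality (A.4) and Lemma 2.1(b) show that $\limsup_p\sup_{u\in\mathcal U,\|u\|\le M}D(u)\le v$ almost surely. If $\rho$ is Lipschitz, as the LAD and Huber losses are, then $\mathcal U$ lies in such a ball. By (2.5),
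$$\limsup_p\ \min_{h\in\mathcal H}C(\beta_0+h)/n\le v\quad\text{almost surely}.\tag{A.7}$$

If $\rho$ is not Lipschitz, we check that large $u$ can be ignored. Choose $N$ with $E(|W+\sigma Z|-N)_+^2<(a\nu/2)^2$, and let $r$ be $\varepsilon+\sigma z$ clipped to $[-N,N]$. Then $\|\varepsilon+\sigma z-r\|\le a\nu/2$ w.h.p. Since $u_ir_i-\rho^*(u_i)\le\rho(r_i)$, (A.2) gives
$$A(h^*,u)\le R(h^*)+\max_{[-N,N]}\rho-a\nu M/2+o_P(1)\qquad(u\in\mathcal U,\ \|u\|=M).$$
For a large fixed $M$, the right side is at most $-1+o_P(1)$. By Lemma 2.1(b), almost surely $D<0$ on this sphere for all large $p$. As $D$ is concave and $D(0)\ge0$, it is also negative outside the sphere. So $\sup_{\mathcal U}D$ equals the supremum over $\|u\|\le M$, and (A.7) holds again.

**Step 5: Conclusion.** By (A.6) and (A.7), almost surely for all large $p$, the convex set
$$Q=\{h:C(\beta_0+h)/n\le v+2c\}$$
meets $\mathcal H$, misses $S$, and contains $\beta-\beta_0$ whenever $C(\beta)\le\min C+cn$. Since $S$ contains the boundary of $\mathcal H$, convexity forces $Q\subset\mathcal H\setminus S$. Hence $|\Psi-\bar\psi|<\zeta$ on $Q$. $\square$

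## Appendix B: Proof of Proposition 2.1

We use the following elementary consequences of $G_0\in a\,\partial\rho(\hat u)$ and of $0$ being the only minimizer of $\rho$.

- $G_0$ is jointly continuous, $|G_0|+|\hat u|=|x|$, and $G_0(x,a)\ne0$ for $x\ne0$.
- As functions of $a$, $|G_0|$ is nondecreasing and $|G_0|/a$ is nonincreasing.
- Locally uniformly in $x$, $G_0\to0$ as $a\to0$, and $\hat u\to0$ as $a\to\infty$.

Given $\sigma,a>0$, put $G=G_0(W+\sigma Z,a)$, $r=W+\sigma Z-G$ and $\Gamma(\sigma,a)=(EG^2)^{1/2}$. The function $\Gamma$ is positive and continuous, including at $\sigma=0$. Define
$$\pi=E(ZG)/\sigma=1-E(Zr)/\sigma,\qquad\tau=\Gamma/\pi,\qquad\theta=\lambda a/\pi,\qquad H=\eta(B+\tau Z,\theta)-B.$$
Here $\pi>0$ because $G$ is a nondecreasing, nonconstant function of $Z$. Equations (2.2) and (2.4) hold by construction and Gaussian integration by parts. We therefore need a common zero of the continuous functions
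$$F_1(\sigma,a)=EH^2-\delta\sigma^2,\qquad F_2(\sigma,a)=P(|B+\tau Z|>\theta)-\delta\pi.$$
Note that $F_2=0$ is equivalent to $E(ZH)=\delta\pi\tau$.

*(i) There is $\sigma_1$ such that $F_2(\sigma_1,a)=0$ implies $F_1(\sigma_1,a)<0$.* Suppose instead that $F_2=0$ and $F_1\ge0$ along a sequence with $\sigma\to\infty$. With $\kappa=\pi/a$ and $\nu=\kappa\tau$, the subgradients $\nu Z-\kappa H\in\lambda\,\partial|\cdot|(B+H)$ and $G/a\in\partial\rho(r)$ give
$$\lambda E|B|\ge\lambda E|B+H|-\delta a\nu^2+\kappa EH^2,\qquad E\rho(W)\ge E\rho(r)+a\nu^2-\kappa\sigma^2.$$
Adding $\delta$ times the second inequality to the first, we get
$$\lambda E|B+H|+\delta E\rho(r)+\kappa F_1\le\lambda E|B|+\delta E\rho(W).$$
Since $\rho$ grows at least linearly, $E|H|$ and $E|r|$ are bounded. Also $\tau\ge\sigma$, because $E(ZG)\le\Gamma$. So $r/\sigma$ and $H/\tau$ tend to zero in probability, and they are eventually dominated by $|W|+|Z|$ and $|B|+|Z|$. It follows that $\pi=1-E(Zr)/\sigma\to1$ and $\delta\pi=E(ZH)/\tau\to0$, a contradiction.

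*(ii) There is $a_0$ such that $F_2>0$ for $\sigma\le\sigma_1$ and $a\le a_0$.* Take any sequence with $\sigma\le\sigma_1$ and $a\to0$. Eventually $\theta/\tau=\lambda a/\Gamma(\sigma,a)\le\lambda/\Gamma(\sigma,1)$, which is bounded. Hence $P(|B+\tau Z|>\theta)\ge P(Z>\theta/\tau)$ stays away from zero. If $f$ is the density of $W$, then
$$\pi=E\int\partial_1G_0(x+\sigma Z,a)f(x)\,dx.$$
For fixed $Z$, the derivative takes values in $[0,1]$, and its integral over any bounded interval tends to zero. Dominated convergence gives $\pi\to0$, so eventually $F_2>0$.

*(iii) There is $\sigma_0\in(0,\sigma_1)$ such that $F_2(\sigma_0,a)=0$ implies $F_1(\sigma_0,a)>0$.* If $F_2=0$ and $\sigma\le\sigma_1$, then $a>a_0$ by (ii). Therefore
$$(EH^2)^{1/2}\ge E(ZH)=\delta\,\Gamma(\sigma,a)\ge\delta\min_{0\le s\le\sigma_1}\Gamma(s,a_0)>0,$$
and any small enough $\sigma_0$ will do.

*(iv) There is $a_1>a_0$ such that $F_2(\cdot,a_1)<0$ on $[\sigma_0,\sigma_1]$.* As $a\to\infty$, we have $Er^2\to0$ uniformly on this interval. Thus $\pi\to1$, $\tau$ stays bounded and $\theta\to\infty$, so $F_2\to-\delta$ uniformly.

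Now compose the map $(\sigma,a)\mapsto(\sigma+F_1,a+F_2)$ with the projection onto $[\sigma_0,\sigma_1]\times[a_0,a_1]$. By Brouwer's theorem, this continuous self-map of the rectangle fixes some point. At that point, (ii) and (iv) exclude $a\in\{a_0,a_1\}$, so $F_2=0$. Then (i) and (iii) exclude $\sigma\in\{\sigma_0,\sigma_1\}$, so $F_1=0$. This proves existence.

For uniqueness, apply Theorem 2.1, whose proof does not use this proposition, to any one sequence satisfying Assumptions 1–4. It shows that all fixed points give the same law to $(\eta(B+\tau Z,\theta),B)$. For $x\ge0$, the conditional probability given $B$ that the first coordinate exceeds $x$ is the standard normal tail at $(x+\theta-B)/\tau$. So this law determines $\tau$ and $\theta$. Equations (2.3) and (2.4) then determine $\sigma$, $\pi$ and $a$. $\square$

## Appendix C: Proof of Lemma 2.1

We follow Kahane's interpolation proof [9] of Gordon's inequality, and remove the extra Gaussian variable as in [18].

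First let $S$ and $T$ be finite. Put $L'=L+\xi\|h\|\|u\|/\sqrt n$, with an independent $\xi\sim N(0,1)$. The Gaussian arrays $L'$ and $A$ have the same mean. The covariance of $L'$ at $(h,u),(h',u')$ exceeds that of $A$ by
$$\frac1n\big(\|h\|\|h'\|-\langle h,h'\rangle\big)\big(\|u\|\|u'\|-\langle u,u'\rangle\big),\tag{C.1}$$
which is nonnegative and vanishes when $h=h'$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and nonincreasing with bounded derivatives, and put
$$F(x)=\prod_{h\in S}\Big\{1-\prod_{u\in T}\chi(x_{hu})\Big\}.$$
Then $\partial_{hu}\partial_{h'u'}F\ge0$ for $h\ne h'$. Interpolate linearly from the covariance of $A$ to that of $L'$. By Gaussian integration by parts, the derivative of $EF$ is half the sum, over all pairs of indices, of (C.1) times $E\,\partial_{hu}\partial_{h'u'}F$. Hence $EF(L')\ge EF(A)$. Let $\chi$ tend to the indicator of $(-\infty,s]$. Since $L'\le L$ when $\xi\le0$,
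$$\tfrac12P\big(\min_S\max_TL\le s\big)\le P\big(\min_S\max_TL'\le s\big)\le P\big(\min_S\max_TA\le s\big).$$

For general $S$ and $T$, partition each into finitely many cells of diameter at most $1/m$. In each cell choose a point at which $R$, respectively $k$, is within $1/m$ of its infimum on the cell. The Gaussian terms are uniformly continuous on $S\times T$, so the min-max values over these finite sets converge to those over $S\times T$ as $m\to\infty$. With $V=\inf_S\sup_TL$, we obtain
$$P(V<s)\le2P\big(\inf_S\sup_TA\le s\big).$$

Under the hypothesis of (a), it follows that $\liminf_p\operatorname{med}V\ge t$. As a function of the standard Gaussian matrix $\sqrt nX$, the variable $V$ is $K^2/\sqrt n$-Lipschitz in the Frobenius norm. Gaussian concentration [3, 11] therefore gives $P(V<\operatorname{med}V-x)\le\exp\{-nx^2/(2K^4)\}$ for $x>0$. The Borel–Cantelli lemma proves (a). Part (b) is the same argument applied to $-L$ and $-A$, with the roles of $h$ and $u$ exchanged. $\square$
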